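\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{titlesec}
\titleformat{\section}{\centering\normalfont\normalsize}{\thesection.}{1em}{}
\titleformat{\subsection}{\normalfont\normalsize}{\thesubsection}{1em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{The computational cost of PELT: exact conditions for linearity and the effect of the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected cost of finding an optimal segmentation of $n$ observations with the PELT algorithm. Killick, Fearnhead and Eckley showed that this cost is linear in $n$ when the changepoints form a renewal process, three fourth-moment conditions hold, and the penalty is smaller than the mean likelihood gain per segment. For the same model we give a necessary and sufficient condition for the cost to be linear at every fixed penalty. It follows that their bound on the penalty can be removed and that their three fourth moments can be replaced by a second moment of the segment length, which is best possible. We then allow the penalty $\beta$ to grow. For a wide class of exponential families we show that the cost is of order $n\min\{n,e^{(\gamma+o(1))\beta}\}$, uniformly in $n$, where $\gamma\in[0,1]$ is an explicit Cram\'er--Lundberg exponent. The usual penalty $c\log n$ therefore leads to a cost of $n^{1+\min(c\gamma,1)+o(1)}$. Examples show that a linearly increasing number of changepoints is neither necessary nor sufficient for a linear cost.
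\end{abstract}

\section{INTRODUCTION}

Long series from genomics, finance and the environmental sciences are routinely segmented by minimising a penalised cost over the number and positions of their changepoints; see \cite{Truong2020} for a review. Dynamic programming solves this problem exactly, in a time that is quadratic in the number of observations, $n$ \citep{Jackson2005}. The Pruned Exact Linear Time (PELT) method of \cite{KFE2012} speeds this up by discarding candidate changepoints that can never again be optimal. It is now a standard tool, and so it is natural to ask exactly when its cost is linear, and what the cost is otherwise.

The existing answer is Theorem 3.2 of \cite{KFE2012}, which is still the guarantee quoted in recent work \citep{Runge2025,Romano2026}. It assumes independent and identically distributed (IID) segments, imposes three fourth-moment conditions, and requires the penalty to be smaller than the mean gain in log-likelihood from fitting one true segment. The last requirement excludes large penalties. In particular it excludes the Schwarz Information Criterion (SIC), whose penalty grows like $\log n$ and which is a common default. The theorem is usually summarised by saying that PELT is linear when the number of changes is proportional to $n$.

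We give two main results for the same model. The first, Theorem \ref{thm:fixed}, is a necessary and sufficient condition for the expected cost to be linear at every fixed penalty. It holds for any cost function that cannot increase when a segment is split, and makes no moment assumptions. As a corollary we obtain the conclusion of \cite{KFE2012} for all penalties, with one second moment in place of the three fourth moments. The second, Theorem \ref{thm:growing}, concerns exponential families and identifies the exact exponential rate at which the cost per observation grows with the penalty. It gives the polynomial order of the cost under SIC, which can lie strictly between linear and quadratic even when changes occur at a constant rate.

Section \ref{sec:bg} introduces notation and reviews earlier work. Section \ref{sec:main} presents our results, first for a fixed penalty and then for a growing one. Section \ref{sec:ex} works these out for Normal and Poisson data, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material that follows the discussion.

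\section{BACKGROUND}\label{sec:bg}

Let $y_1,y_2,\ldots$ be the data and write $\C(a,b)$ for the cost of the segment $y_{(a+1):b}$, with $\C(a,a)=0$. The cost is a measurable function of the observations in the segment, and is assumed to be finite almost surely. For $a<b<s$ define the \emph{gain} from splitting at $b$ by
\[
\Delta(a,b,s)=\C(a,s)-\C(a,b)-\C(b,s).
\]
We assume throughout that all gains are non-negative. The main example is the likelihood cost
\begin{equation}\label{eq:lik}
\C(a,b)=-\sup_{\theta\in\Theta}\sum_{i=a+1}^b\log f(y_i|\theta),
\end{equation}
where $f(y|\theta)$ is a jointly measurable family of densities with respect to a $\sigma$-finite measure.

\subsection{The PELT method}

Given a penalty $\beta\ge0$ for each changepoint, the minimal penalised cost of $y_{1:s}$ satisfies
\begin{equation}\label{eq:OP}
F(s)=\min_{0\le t<s}\{F(t)+\C(t,s)+\beta\},\qquad F(0)=-\beta .
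\end{equation}
PELT removes $t$ from all later minimisations at the first time $s>t$ for which
\begin{equation}\label{eq:prune}
F(t)+\C(t,s)>F(s).
\end{equation}
We call $\ell_t=s-t$ the \emph{lifetime} of $t$, with $\ell_t=\infty$ if there is no such $s$. The number of segment costs evaluated in analysing $y_{1:n}$ is
\begin{equation}\label{eq:W}
W_n=\sum_{t=0}^{n-1}\min(\ell_t,n-t).
\end{equation}
This is our measure of computational cost. It is proportional to the running time whenever segment costs can be evaluated in constant time, and it lies between $n$ and the unpruned value $n(n+1)/2$.

In \eqref{eq:prune} ties are retained, as in Algorithm 2 of \cite{KFE2012}. Our upper bounds remain true if ties are pruned. That algorithm also allows costs whose gains are only bounded below by a constant $K$. For $K\le\beta$ this reduces to our setting on adding $K$ to the cost of each non-empty segment and subtracting it from $\beta$.

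\subsection{Existing results on the computational cost}\label{sec:existing}

Unless we say otherwise, the data follow the model of \cite{KFE2012}. The segment lengths $S_1,S_2,\ldots$ are IID copies of a positive integer random variable $S$, and the changepoints are $\tau_j=S_1+\cdots+S_j$, with $\tau_0=0$. Independently of the lengths, the segments receive IID parameters from a distribution $\pi$ on $\Theta$. Given all of these, the observations are independent, with density $f(\cdot|\theta)$ in a segment whose parameter is $\theta$. We allow $\pi$ to be a point mass, which gives data with no change.

Let $\theta^*$ maximise the expected log-likelihood of one observation, and put
\[
Z_\theta(a,b)=\sum_{i=a+1}^b\log\frac{f(y_i|\theta)}{f(y_i|\theta^*)},\qquad H(a,b)=\sup_{\theta\in\Theta}Z_\theta(a,b)\ge0,\qquad B_n=H(0,n).
\]
Let $D=Z_{\theta_1}(0,1)$, where $\theta_1$ is the parameter of the first segment. For the cost \eqref{eq:lik}, Theorem 3.2 of \cite{KFE2012} states that $\E W_n=\mathcal O(n)$ provided that
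\begin{itemize}
\item[(A1)] $\E B_n=o(n)$ and $\E(B_n-\E B_n)^4=\mathcal O(n^2)$;
\item[(A2)] $\E D^4<\infty$;
\item[(A3)] $\E S^4<\infty$; and
\item[(A4)] $\E D>\beta/\E S$.
\end{itemize}
Their argument bounds the chance that a candidate survives by comparing a single-segment fit to the subsequent data with the true segmentation. We keep their idea of controlling a candidate through the data that follow it, but make no use of the true segmentation as a competitor.

Later work has concentrated on changing the algorithm. Functional pruning \citep{Rigaill2015,Maidstone2017} discards at least as many candidates as \eqref{eq:prune}, and simpler rules have been derived from duality \citep{Runge2025} and from convex hulls \citep{Romano2026}. For the online detection of a single change, \cite{Romano2023} bound the expected number of candidates kept by functional pruning. \cite{Tickle2020} analyse parallel versions of PELT that are no longer exact. For PELT itself, a quadratic cost when changes are few has been reported from simulations \citep[see][]{Romano2026}. We know of no earlier characterisation of when its expected cost is linear, and of no result giving the order of that cost in the model above when the penalty grows.

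\section{THE COMPUTATIONAL COST OF PELT}\label{sec:main}

The rule \eqref{eq:prune} depends on the whole past through $F$. Our starting point is to bound the lifetime of $t$, from both sides, by quantities that depend only on later data. For $x\ge0$ let
\[
N_x(t)=\inf\{s-t:\ \Delta(a,b,s)>x\mbox{ for some }t\le a<b<s\}
\]
be the waiting time from $t$ until a gain larger than $x$ appears.

\begin{lemma}\label{lem:life}
The following hold for every data sequence.
\begin{itemize}
\item[(i)] If $\Delta(a,b,s)>3\beta$ then every $t\le a$ satisfies \eqref{eq:prune} at time $s$, and no such $t$ attains the minimum in \eqref{eq:OP} at time $s$ or later.
\item[(ii)] If $s=t+\ell_t$ is finite then $\Delta(t,r,s)>\beta$ for some $t<r<s$.
\end{itemize}
In particular $N_\beta(t)\le\ell_t\le N_{3\beta}(t)$.
\end{lemma}
\pf See Section \ref{app:life} of the Supplementary Material. \done

Thus one stretch of data with a large gain removes every earlier candidate, whatever came before it. The stretch need not be typical of the model, and need not contain a true change. For the cost \eqref{eq:lik}, $N_x(t)$ is the stopping time of a sequential generalised likelihood ratio test, of the kind studied by \cite{Siegmund1995}.

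\subsection{Fixed penalties}

Let $N^\circ_x$ be the value of $N_x(0)$ for a series consisting of one infinite segment, with its parameter drawn from $\pi$. Let $V$ be independent of $N_x^\circ$, with
\[
\PP(V=r)=\PP(S\ge r)/\E S,\qquad r=1,2,\ldots,
\]
if $\E S<\infty$, and $V=\infty$ otherwise. This is the distance from a typical time point to the next changepoint.

\begin{theorem}\label{thm:fixed}
For any cost function with non-negative gains, and for $x\ge0$, consider the conditions
\begin{itemize}
\item[(B1)] $\PP(N_x(0)<\infty)>0$; and
\item[(B2)] $\E\min(V,N_x^\circ)<\infty$.
\end{itemize}
If both hold at $x=3\beta$ then $\E W_n\le Ln$ for all $n$ and some $L<\infty$. If either fails at $x=\beta$ then $\E W_n/n\to\infty$. Hence PELT has linear expected cost for every fixed penalty if and only if (B1) and (B2) hold for every $x$.

Furthermore, for every $j$ such that $p_j=\PP(N_{3\beta}(0)\le\tau_j)$ is positive, and provided $\E S^2<\infty$,
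\begin{equation}\label{eq:explicit}
\E W_n\le n\left(\frac{\E S^2}{\E S}+\frac{j\,\E S}{p_j}\right).
\end{equation}
\end{theorem}
\pf See Section \ref{app:fixed} of the Supplementary Material. \done

Condition (B1) asks only that a gain larger than $x$ is possible. Condition (B2) reflects the two ways in which a candidate can be removed: after the next true change, or after a false alarm within the current segment. It always holds if $\E S^2<\infty$, since $\E V$ is then finite. For likelihood costs (B1) is also easy to verify.

\begin{corollary}\label{cor:KFE}
Take the cost \eqref{eq:lik}. Suppose that $\E B_n=o(n)$, that $\E S^2<\infty$, and that with positive $\pi$-probability the distribution $f(\cdot|\theta)$ differs from $f(\cdot|\theta^*)$. Then $\E W_n=\mathcal O(n)$ for every $\beta\ge0$.
\end{corollary}
\pf See Section \ref{app:fixed} of the Supplementary Material. \done

This contains the theorem of \cite{KFE2012}, because (A4) forces $\E D>0$ and hence our last hypothesis. Condition (A2), the second half of (A1) and the bound on $\beta$ are no longer needed, and (A3) is reduced to a second moment. Section \ref{sec:pois} shows that no weaker moment condition on $S$ would do.

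The bound \eqref{eq:explicit} is not asymptotic, so it may be used when $S$ and $\beta$ depend on $n$. If $\E S^2=\mathcal O((\E S)^2)$ and $p_2$ is bounded away from zero, it gives a cost of $\mathcal O(n\E S)$. This is $\mathcal O(n^{3/2})$ when the number of changes is of order $\sqrt n$.

\subsection{Growing penalties}

A linear cost cannot survive if the penalty diverges, however slowly.

\begin{proposition}\label{prop:never}
Fix the model and any cost function with non-negative gains. If $\beta=\beta_n\to\infty$ then $\E W_n/n\to\infty$.
\end{proposition}
\pf See Section \ref{app:fixed} of the Supplementary Material. \done

To find the true order of the cost we take \eqref{eq:lik} with a minimal exponential family
\[
f(y|\theta)=f_0(y)\exp\{\theta^\top X(y)-\psi(\theta)\},
\]
whose natural parameter space $\mathcal N\subseteq\mathbb R^d$ is open and contains $\Theta$. The answer depends on the model through the single number
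\begin{equation}\label{eq:gamma}
\gamma=\sup\left\{g\ge0:\ \E\prod_{i=1}^{S_1}\left(\frac{f(y_i|\theta)}{f(y_i|\theta^*)}\right)^{g}\le1\ \mbox{ for all }\theta\in\Theta\right\}.
\end{equation}

\begin{theorem}\label{thm:growing}
Suppose that
\begin{itemize}
\item[(C1)] either $d=1$ and $\Theta=\mathcal N$, or the family is Normal with unknown mean in $\Theta=\mathbb R^d$ and known covariance, or $\Theta$ is compact and convex;
\item[(C2)] $\E|X(y_1)|<\infty$, and $\nabla\psi(\theta^*)=\E X(y_1)$ for an interior point $\theta^*$ of $\Theta$; and
\item[(C3)] $\E S^2<\infty$.
\end{itemize}
Then $0\le\gamma\le1$, with $\gamma=1$ if $\pi$ is a point mass. For every $\epsilon>0$ there is a $\beta_0$ such that, for all $\beta\ge\beta_0$ and all $n\ge1$,
\begin{equation}\label{eq:main}
\tfrac13\,n\min\{n,e^{(\gamma-\epsilon)\beta}\}\le\E W_n\le n\min\{n,e^{(\gamma+\epsilon)\beta}\}.
\end{equation}
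If $\beta_n/\log n\to c\in(0,\infty)$ then both $\log\E W_n/\log n$ and, in probability, $\log W_n/\log n$ converge to $1+\min(c\gamma,1)$. If also $c\gamma>1$ then $2W_n/n^2\to1$ in probability.
\end{theorem}
\pf See Sections \ref{app:prelim} and \ref{app:growing} of the Supplementary Material. \done

On the scale of \eqref{eq:lik}, SIC has $c$ equal to half the number of parameters counted for each changepoint. The final statement says that once $c\gamma>1$, pruning saves a vanishing fraction of the work.

The reason for the theorem is as follows. When $\beta$ is large, typical changes are too small to be fitted, and pruning is caused by rare stretches on which $H$ exceeds $\beta$. These are about $e^{\gamma\beta}$ observations apart. For one fixed $\theta$ the corresponding rate is the adjustment coefficient of ruin theory \citep{Asmussen2010}, which also governs maximal segmental scores \citep{Karlin1992}. Its optimised form \eqref{eq:gamma} appears, for IID data and a quadratic cost, in the theory of scan statistics \citep{Shao1995,Kabluchko2014}. We borrow the exponential martingales and changes of measure used in that literature.

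Combined with Lemma \ref{lem:life}, such estimates only place the exponent between $\gamma$ and $3\gamma$. To close the gap we show that $t$ is removed by a stretch on which $H$ exceeds $\beta+Q_t$, where $Q_t$ measures the evidence for a change at $t$ itself. The lifetime is then at most about $e^{\gamma(\beta+Q_t)}$. The tail of $Q_t$ decays at rate at least $\gamma$, which is just fast enough for long-lived candidates not to alter the exponent.

\section{EXAMPLES}\label{sec:ex}

\subsection{Changes in mean or variance of Normal data}

For the two most common models, a fixed penalty gives a linear cost with no assumption at all on the changes.

\begin{proposition}\label{prop:normal}
Let the $y_i$ be independent, and either $N(\mu_i,1)$ with the likelihood cost for a change in mean, or $N(0,\sigma_i^2)$ with that for a change in variance. Then $\E W_n\le Ln$, where $L$ depends only on $\beta$ and not on the sequence of means or variances.
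\end{proposition}
\pf See Section \ref{app:ex} of the Supplementary Material. \done

This includes data with no change, for which all pruning is due to false alarms. The cost per observation of a long series is then $e^{(1+o(1))\beta}$ by Theorem \ref{thm:growing}. The total cost is $n^{3/2+o(1)}$ for $\beta=\frac12\log n$, and $n^{2+o(1)}$ for $\beta=\log n$.

Next suppose that the segment means are drawn from $N(0,v)$, with $v>0$. Given $S$, the sum of a segment is $N(0,S+vS^2)$, so the expectation in \eqref{eq:gamma} equals
\[
\E\exp\left[\tfrac12g\theta^2S\{g(1+vS)-1\}\right].
\]
Letting $\theta\to\infty$ shows that this is at most one for all $\theta$ exactly when $g=0$ or $g(1+vS)\le1$ almost surely. Hence
\[
\gamma=\frac1{1+vS_{\max}},
\]
where $S_{\max}\le\infty$ is the upper end of the support of $S$. For example, take $S=10$, $v=1/10$ and $\beta=\log n$. There is a change after every tenth observation, and yet the cost is $n^{3/2+o(1)}$.

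Finally, suppose that the segment variances have mean $\sigma_*^2<\infty$ and unbounded support. The log-likelihood ratio for variance $2\sigma_*^2$ against $\sigma_*^2$ is $y^2/(4\sigma_*^2)-\frac12\log2$. Its exponential moment of order $g>0$ is infinite when the true variance exceeds $2\sigma_*^2/g$, so $\gamma=0$. If $\E S^2<\infty$, the cost under SIC is therefore $n^{1+o(1)}$, though not $\mathcal O(n)$. This agrees with the near-linear timings that \cite{KFE2012} obtained with Log-Normal variances, in a setting outside their theorem.

\subsection{Changes in rate of Poisson data}\label{sec:pois}

False alarms are rare in a segment with a very low rate, so here both terms in (B2) matter.

\begin{proposition}\label{prop:pois}
Take Poisson data whose segment means $\lambda>0$ are drawn from $\pi$, with the likelihood cost. For each $\beta\ge0$, $\E W_n=\mathcal O(n)$ if and only if $\E\min(V,1/\lambda)<\infty$, where $\lambda\sim\pi$ is independent of $V$.
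\end{proposition}
\pf See Section \ref{app:ex} of the Supplementary Material. \done

If $\pi$ is uniform on $(0,1)$ then $\E\min(r,1/\lambda)=1+\log r$, so the cost is linear if and only if $\E(S\log S)<\infty$.

The proposition also shows that the second moment in Corollary \ref{cor:KFE} is sharp. Take any $S$ with $\E S<\infty$ and $\E S^2=\infty$. Then $\E V=\infty$, so there are $1\le u_1<u_2<\cdots$ with $\E\min(V,u_i)\ge2^i$. If $\pi$ puts mass $2^{-i}$ at $1/u_i$, the cost is not linear for any $\beta$. The other hypotheses of the corollary still hold. Indeed $B_n/n\le(\bar y_n-\lambda^*)^2/\lambda^*$, where $\lambda^*=\E\lambda$ and $\bar y_n$ is the sample mean, and $\bar y_n\to\lambda^*$ almost surely with bounded fourth moments.

\section{DISCUSSION}\label{sec:disc}

We have shown that the cost of PELT is governed by the waiting time for a large gain, whether or not that gain comes from a true change. For fixed penalties this leads to an exact condition for a linear cost, which is much weaker than the conditions used previously. For penalties that grow with $n$ the cost is never linear, and under SIC its polynomial order is determined by \eqref{eq:gamma}. The upper bounds carry over to the number of candidates stored by any method that prunes at least as much as PELT, such as the FPOP algorithm of \cite{Maidstone2017}.

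Some questions remain. For a single given penalty and a general cost function, Theorem \ref{thm:fixed} leaves a gap between the levels $\beta$ and $3\beta$, although there is no gap in the examples above. Theorem \ref{thm:growing} is restricted to exponential families and does not identify subexponential factors, which are all that is left when $\gamma=0$. We have also taken the minimum segment length to be one throughout.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

A \emph{true segment} means a segment of the generating model, together with its length, parameter and observations. True segments are IID. We write $V_t$ for the distance from $t$ to the first changepoint strictly after $t$. The true segments that follow $t+V_t$ are again IID with the same law. Summing over the last changepoint at or before $t$ gives
\begin{equation}\label{eq:Vt}
\PP(V_t=r)\le\sum_{u=0}^t\PP(S=t+r-u)\le\PP(S\ge r).
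\end{equation}
We use two classical inequalities. The first is $\E V_t\le\E S^2/\E S$ for all $t$ \citep{Lorden1970}. The second is Ville's inequality: a non-negative supermartingale $(U_k)$ satisfies $\PP(\sup_kU_k\ge z)\le\E U_0/z$ for $z>0$.

\section{PROOF OF LEMMA \ref{lem:life}}\label{app:life}

(i) Let $t\le a$. Applying \eqref{eq:OP} three times, or twice if $t=a$,
\begin{align*}
F(s)&\le F(t)+\C(t,a)+\C(a,b)+\C(b,s)+3\beta\\
&<F(t)+\C(t,a)+\C(a,s)\le F(t)+\C(t,s).
\end{align*}
This is \eqref{eq:prune}, and since $\beta\ge0$ it shows that $t$ is not a minimiser at time $s$. For $u>s$,
\[
F(t)+\C(t,u)+\beta\ge F(t)+\C(t,s)+\C(s,u)+\beta>F(s)+\C(s,u)+\beta\ge F(u).
\]

(ii) Let $r$ attain the minimum in \eqref{eq:OP} at time $s$. If $r\le t$ then
\[
F(s)\ge F(r)+\C(r,t)+\beta+\C(t,s)\ge F(t)+\C(t,s),
\]
contradicting \eqref{eq:prune}. So $t<r<s$. As $t$ was not pruned at time $r$, we have $F(r)\ge F(t)+\C(t,r)$. Hence
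\[
F(t)+\C(t,s)>F(s)\ge F(t)+\C(t,r)+\C(r,s)+\beta,
\]
which says that $\Delta(t,r,s)>\beta$. \done

\section{PROOFS FOR GENERAL MODELS}\label{app:fixed}

\paragraph{{\itshape Proof of Theorem \ref{thm:fixed}}}
For a given $x$ put $h(r)=\E\min(r,N_x^\circ)$. Given the changepoints, $y_{(t+1):(t+V_t)}$ has the law of the first $V_t$ terms of the series that defines $N_x^\circ$. Therefore, for $1\le k\le\infty$,
\begin{equation}\label{eq:h}
\E\min\{N_x(t),V_t,k\}=\E h(\min(V_t,k)).
\end{equation}

\emph{Sufficiency.} Let $x=3\beta$. By (B1) there is a $j$ with $p_j>0$. Group the true segments after $t+V_t$ into consecutive batches of $j$. Let $G$ be the index of the first batch whose own data contain a gain larger than $x$. Then $G$ is geometric with mean $1/p_j$.

For the $i$th true segment let $\xi_i=\min\{S_i,N_x(\tau_{i-1})\}$. This depends on that segment alone and has mean $\E h(S)$. We claim that
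\begin{equation}\label{eq:claim}
N_x(t)\le\min\{N_x(t),V_t\}+\sum\xi_i,
\end{equation}
where the sum is over the segments in the first $G$ batches. This is clear if $N_x(t)\le V_t$. Otherwise $\tau_{i-1}<t+N_x(t)\le\tau_i$ for some segment $i$ in these batches. No earlier segment in the batches contains a gain larger than $x$, so each of them contributes its full length to the sum. Also $t+N_x(t)\le\tau_{i-1}+\xi_i$. This proves \eqref{eq:claim}.

Lemma \ref{lem:life}, \eqref{eq:h} and Wald's identity now give
\[
\E\ell_t\le\E h(V_t)+j\,\E h(S)/p_j .
\]
If $\E S=\infty$ then (B2) says that $h$ is bounded. If $\E S<\infty$ then $\E h(S)\le\E S$, and \eqref{eq:Vt} gives $\E h(V_t)\le\E S\;\E h(V)$, which is finite by (B2). In both cases $\sup_t\E\ell_t<\infty$, and $\E W_n\le Ln$ by \eqref{eq:W}. The bound \eqref{eq:explicit} follows from $h(r)\le r$ and Lorden's inequality.

\emph{Necessity.} Let $x=\beta$. If (B1) fails then almost surely no gain exceeds $\beta$, so $W_n=n(n+1)/2$ by Lemma \ref{lem:life}. Now suppose that (B2) fails. For fixed finite $k$, Lemma \ref{lem:life} and \eqref{eq:h} give
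\[
\E W_n\ge\sum_{t=0}^{n-k}\E h(\min(V_t,k))=\sum_{t=0}^{n-k}\Big[h(k)-\sum_{r<k}\{h(k)-h(r)\}\PP(V_t=r)\Big].
\]
Among $\tau_{i-1}\le t<\tau_i$ there is one $t$ with $V_t=r$ if $S_i\ge r$, and none otherwise. By the strong law and bounded convergence, $n^{-1}\sum_{t<n}\PP(V_t=r)\to\PP(S\ge r)/\E S$, the limit being zero if $\E S=\infty$. Hence $\liminf\E W_n/n\ge\E h(\min(V,k))$. As $k\to\infty$ the right side increases to $\E\min(V,N^\circ_\beta)=\infty$. \done

\paragraph{{\itshape Proof of Corollary \ref{cor:KFE}}}
Condition (B2) holds because $\E V<\infty$, so we need only prove (B1) for every $x$. Since $\E B_n<\infty$ for large $n$, we have $f(y_i|\theta^*)>0$ almost surely. Thus $H$ is finite and
\begin{equation}\label{eq:DH}
\Delta(a,b,s)=H(a,b)+H(b,s)-H(a,s).
\end{equation}

Fix $k$ with $\PP(S=k)>0$. Let $f_{k,\theta}$ be the joint density of $k$ IID draws from $f(\cdot|\theta)$. The observations in a true segment of length $k$ have density $\bar f_k=\int f_{k,\theta}\,\pi(\mathrm d\theta)$. By Fubini's theorem, for $\pi$-almost every $\theta$ the density $f_{k,\theta}$ vanishes almost everywhere on $\{\bar f_k=0\}$. Choose such a $\theta$ whose distribution differs from $f(\cdot|\theta^*)$. The set $\{f_{k,\theta}>f_{k,\theta^*}\}$ has positive measure, and $\bar f_k>0$ almost everywhere on it. So $\PP(Z_\theta(0,\tau_1)>\delta)>0$ for some $\delta>0$. As $Z_\theta$ is additive over true segments and $H\ge Z_\theta$, there is a $j$ with
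\[
p=\PP\{H(0,\tau_j)>2x+1\}>0 .
\]

Suppose that (B1) fails at $x$, so that almost surely all gains are at most $x$. Group the true segments into batches of $j$, and let $J_n$ count the batches completed by time $n$ on which $H>2x+1$. Cut $y_{1:n}$ at the ends of these batches. This takes at most $2J_n$ cuts, and by \eqref{eq:DH} each cut increases the sum of $H$ over the pieces by at most $x$. Since $H\ge0$,
\[
B_n\ge(2x+1)J_n-2xJ_n=J_n .
\]
Almost surely $J_n/n\to p/(j\E S)>0$. By Fatou's lemma this contradicts $\E B_n=o(n)$. \done

\paragraph{{\itshape Proof of Proposition \ref{prop:never}}}
Fix $k$. Given the changepoints, the law of $y_{(t+1):(t+k)}$ depends only on which of $t+1,\ldots,t+k-1$ are changepoints. So at most $2^{k-1}$ laws occur as $t$ varies, and under each of them the gains are almost surely finite. Hence $\sup_t\PP(N_x(t)\le k)\to0$ as $x\to\infty$. By Lemma \ref{lem:life} and \eqref{eq:W}, $\liminf\E W_n/n\ge k$, and $k$ was arbitrary. \done

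\section{ESTIMATES FOR EXPONENTIAL FAMILIES}\label{app:prelim}

In this section and the next we assume (C1)--(C3). The letter $C$ denotes finite constants that may depend on the model and on auxiliary parameters such as $g$ and $\eta$, but not on $t$, $n$, $x$, $M$ or $\beta$.

Translating $\theta$ and $X$, and changing $\psi$ by an affine function, we may assume that $\theta^*=0$, $\psi(0)=0$ and $\nabla\psi(0)=\E X_1=0$, where $X_i=X(y_i)$. Then $\psi\ge0$ and
\[
Z_\theta(a,b)=\sum_{i=a+1}^b\{\theta^\top X_i-\psi(\theta)\},\qquad H(a,b)=(b-a)\,I\Big(\frac1{b-a}\sum_{i=a+1}^bX_i\Big),
\]
where $I(z)=\sup_{\theta\in\Theta}\{\theta^\top z-\psi(\theta)\}$. Since $\psi$ is convex with a positive definite Hessian, $\psi(\theta)\ge c_1\min(|\theta|^2,|\theta|)$ for some $c_1>0$. It follows that
\begin{equation}\label{eq:Iquad}
I(z)\le|z|^2/(4c_1)\quad\mbox{whenever }|z|\le c_1 .
\end{equation}
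Write $Z_\theta=Z_\theta(0,\tau_1)$. By \eqref{eq:gamma} and Jensen's inequality, $\E e^{gZ_\theta}\le1$ for all $\theta$ if $0\le g<\gamma$. If $g>\gamma$ then $\E e^{gZ_\theta}>1$ for some $\theta$.

\begin{lemma}\label{lem:gamma}
We have $\gamma\le1$, with equality if $\pi$ is a point mass. If $\pi$ is not a point mass and $\gamma>0$, then all moments of $S$ are finite.
\end{lemma}
\pf If $\pi$ is a point mass then it is at $0$, because $\nabla\psi$ is injective. So $\E e^{Z_\theta}=1$ for all $\theta$, and $\gamma\ge1$. If $\pi$ is not a point mass then, in the notation of the proof of Corollary \ref{cor:KFE}, the Cauchy--Schwarz inequality gives
\[
\int\E e^{Z_\theta}\,\pi(\mathrm d\theta)=\sum_k\PP(S=k)\int\frac{\bar f_k^{\,2}}{f_{k,0}}\ge1 .
\]
As $Z_0=0$, in both cases $\E e^{Z_\theta}\ge1$ for some $\theta\ne0$. This $Z_\theta$ is not constant, so by Jensen's inequality $\E e^{gZ_\theta}>1$ for all $g>1$. Hence $\gamma\le1$.

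For the last claim take $0<g<\gamma$ and a non-zero $\theta\in\Theta$ in the support of $\pi$. Strict convexity gives $\theta^\top\nabla\psi(\theta)-\psi(\theta)>0$. So $\theta^\top\nabla\psi(\vartheta)-\psi(\theta)\ge\delta>0$ for all $\vartheta$ in a neighbourhood $O$ of $\theta$, and $\pi(O)>0$. Applying Jensen's inequality given the length and parameter of the segment, $1\ge\E e^{gZ_\theta}\ge\pi(O)\,\E e^{g\delta S}$. \done

If $\pi$ is a point mass we may take $S=1$ without changing $\gamma$ or the law of the data. \emph{We therefore assume from now on that $S$ has all moments finite whenever $\gamma>0$.}

The next lemma replaces the supremum over $\Theta$ by a maximum over a bounded number of points.

\begin{lemma}\label{lem:net}
For each $\eta\in(0,1)$ there is a $J<\infty$ with the following property. For every $w>0$ there is a set $\Theta_w\subset\Theta$ of at most $J$ points such that, for all $z$ in the closed convex hull of the support of $X$,
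\[
I(z)\ge w\quad\Longrightarrow\quad\theta^\top z-\psi(\theta)\ge(1-\eta)w\ \mbox{ for some }\theta\in\Theta_w .
\]
\end{lemma}
\pf We take the three cases of (C1) in turn.

Let $d=1$ and $\Theta=\mathcal N$, and put $w'=(1-\eta)w$. If $I(z)\ge w$ then $\theta z-\psi(\theta)>w'$ for some $\theta\neq0$. Suppose that $\theta>0$, so that $z>z_+=\inf_{\theta>0}\{w'+\psi(\theta)\}/\theta$. The ratio tends to infinity as $\theta\downarrow0$. It also does so at a finite upper endpoint of $\mathcal N$, since $\mathcal N$ is open. If there is no such endpoint then, as $\theta\to\infty$, it tends to the upper end of the support of $X$, which is at least $z$ and so exceeds $z_+$. Thus the infimum is attained at a point $\theta_+$ that does not depend on $z$, and $\theta_+z-\psi(\theta_+)>w'$. Negative $\theta$ is treated in the same way, so $J=2$ suffices.

In the Normal case a linear change of variables gives $\psi(\theta)=|\theta|^2/2$ and $I(z)=|z|^2/2$. Choose a finite set of unit vectors such that every $z$ satisfies $e^\top z\ge(1-\eta/2)|z|$ for some member $e$. The points $\sqrt{2w}\,e$ form a suitable $\Theta_w$.

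Let $\Theta$ be compact and convex; constants in this paragraph do not depend on $w$ or $\delta$. On $\Theta$, $\psi(\theta)$ is bounded above and below by positive multiples of $|\theta|^2$, and $|\nabla\psi(\theta)|\le C|\theta|$. As $0$ is an interior point, $I(z)$ is bounded above and below by positive multiples of $\min(|z|^2,|z|)$. If $I(z)\ge w$ then by continuity $I(z')=w$ for some $z'=\kappa z$ with $0<\kappa\le1$. Put $\rho=\min(\sqrt w,1)$, so that $|z'|\le Cw/\rho$ and $\rho\le w/\rho$. The maximiser $\hat\theta$ in $I(z')$ has $\psi(\hat\theta)\le\hat\theta^\top z'$, and hence $|\hat\theta|\le C\min(|z'|,1)\le C_1\rho$ for a constant $C_1$. On $\Theta\cap\{|\theta|\le C_1\rho\}$ the map $\theta\mapsto\theta^\top z'-\psi(\theta)$ has Lipschitz constant at most $Cw/\rho$. Let $\Theta_w$ be a $\delta\rho$-net of this set, whose size can be bounded independently of $w$. For small $\delta$, some $\theta\in\Theta_w$ has $\theta^\top z'-\psi(\theta)\ge(1-C\delta)w\ge(1-\eta)w$. Then $\theta^\top z'>0$, so $\theta^\top z\ge\theta^\top z'$. \done

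For an integer $M\ge2$ define
\[
H_t^-=\max_{0\le k\le\min(M,t)}H(t-k,t),\qquad H_t^+=\max_{0\le k\le M}H(t,t+k),\qquad Q_t=H_t^-+H_t^+ .
\]
The two terms of $Q_t$ are dependent, because one true segment may contribute to both. The following bound shows that this does not affect the exponential rate.

\begin{lemma}\label{lem:max}
If $0<g<\gamma$ then $\PP(Q_t\ge x)\le C(\log M)^2e^{-gx}$ for all $t\ge0$, $x\ge0$ and $M\ge2$.
\end{lemma}
\pf \emph{Step 1: a stationary version.} Let $\tilde\PP$ be the law of the model on $\mathbb Z$ in which the changepoints form a stationary renewal process. Under $\tilde\PP$ there is a changepoint at $0$ with probability $1/\E S$, and given this the series $y_1,y_2,\ldots$ has its original law. So $\PP\le(\E S)\tilde\PP$ on events determined by this series. By stationarity it suffices to bound $\tilde\PP(H^-+H^+\ge x)$, where $H^-=\max_{k\le M}H(-k,0)$ and $H^+=\max_{k\le M}H(0,k)$.

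Let the true segment containing time $1$ have parameter $\vartheta$, with $A\ge0$ observations at times up to $0$ and $A'\ge1$ at positive times. Its length $\tilde S=A+A'$ satisfies $\tilde\PP(\tilde S=k)=k\PP(S=k)/\E S$ and is independent of $\vartheta\sim\pi$. Let $\mathcal G=\sigma(A,A',\vartheta)$. Given $\mathcal G$, the sequences $(y_0,y_{-1},\ldots)$ and $(y_1,y_2,\ldots)$ are independent. They start with $A$ and $A'$ draws from $f(\cdot|\vartheta)$ respectively, and continue with IID true segments.

\emph{Step 2: a supermartingale.} Choose $g<g_1<g_2<\gamma$ and put $\alpha=g_1/g_2$. Define
\[
m_\theta(\vartheta)=\int e^{g_2\{\theta^\top X(y)-\psi(\theta)\}}f(y|\vartheta)\,\mathrm dy,\qquad u_\theta(r,\vartheta)=\max\{1-\alpha,\ m_\theta(\vartheta)^{\alpha r}\}.
\]
For independent $S$ and $\vartheta\sim\pi$ we have $\E\,m_\theta(\vartheta)^S=\E e^{g_2Z_\theta}\le1$. In particular $m_\theta(\vartheta)$ is almost surely finite. We have
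\begin{equation}\label{eq:u}
u_\theta(0,\vartheta)=1,\qquad m_\theta(\vartheta)^\alpha u_\theta(r-1,\vartheta)\le u_\theta(r,\vartheta)\quad(r\ge1),\qquad\E\,u_\theta(S,\vartheta)\le1 .
\end{equation}
The second relation is checked separately for $m_\theta\ge1$ and $m_\theta<1$. The third follows from $\max(1-\alpha,w^\alpha)\le1-\alpha+\alpha w$ for $w\ge0$.

For $k\ge1$ let $\vartheta_k$ be the parameter of the true segment containing time $k$, and let $r_k$ be the number of its observations after time $k$. Put $(r_0,\vartheta_0)=(A',\vartheta)$ and
\[
U_k=e^{g_1Z_\theta(0,k)}\,u_\theta(r_k,\vartheta_k).
\]
Use the filtration generated by $\mathcal G$ and $(y_i,r_i,\vartheta_i)$, $1\le i\le k$. By Jensen's inequality, an observation with parameter $\vartheta'$ multiplies $e^{g_1Z_\theta}$ by a factor with mean at most $m_\theta(\vartheta')^\alpha$. If $r_k\ge1$ then $(r_{k+1},\vartheta_{k+1})=(r_k-1,\vartheta_k)$. If $r_k=0$ then $(r_{k+1},\vartheta_{k+1})$ is a fresh copy of $(S-1,\vartheta)$. In either case \eqref{eq:u} shows that the conditional mean of $U_{k+1}$ is at most $U_k$. Since $u_\theta\ge1-\alpha$, Ville's inequality gives
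\[
\tilde\PP\Big(\sup_{k\ge0}Z_\theta(0,k)\ge z\,\Big|\,\mathcal G\Big)\le\frac{u_\theta(A',\vartheta)}{1-\alpha}\,e^{-g_1z}.
\]
The same bound holds for $\sup_kZ_\theta(-k,0)$, with $A$ in place of $A'$. For any $\theta,\theta'\in\Theta$,
\[
u_\theta(A,\vartheta)\,u_{\theta'}(A',\vartheta)\le\max\{1,m_\theta(\vartheta),m_{\theta'}(\vartheta)\}^{\alpha\tilde S}\le1+m_\theta(\vartheta)^{\alpha\tilde S}+m_{\theta'}(\vartheta)^{\alpha\tilde S}.
\]
By H\"older's inequality,
\[
\tilde\E\,m_\theta(\vartheta)^{\alpha\tilde S}=\frac{\E\{S\,m_\theta(\vartheta)^{\alpha S}\}}{\E S}\le\frac{(\E S^{1/(1-\alpha)})^{1-\alpha}}{\E S}<\infty .
\]
Conditional independence therefore gives, uniformly in $\theta$, $\theta'$ and $z,z'\ge0$,
\begin{equation}\label{eq:joint}
\tilde\PP\Big(\sup_kZ_\theta(-k,0)\ge z,\ \sup_kZ_{\theta'}(0,k)\ge z'\Big)\le Ce^{-g_1(z+z')} .
\end{equation}

\emph{Step 3: discretisation.} Choose $\eta$ so that $g_3=(1-\eta)^2g_1>g$. Each $k\in[1,M]$ lies in $((1-\eta)k_i,k_i]$ for one of at most $C\log M$ numbers $k_i=(1-\eta)^iM$. For an integer $v\ge1$ let $\Gamma_v=\bigcup_i\Theta_{v/k_i}$, and let $\Gamma_0=\{0\}$. Then $|\Gamma_v|\le C\log M$. If $H(0,k)\ge v\ge1$, the mean of $X_1,\ldots,X_k$ has $I\ge v/k_i$. By Lemma \ref{lem:net}, some $\theta\in\Gamma_v$ then has
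\[
Z_\theta(0,k)\ge k(1-\eta)v/k_i\ge(1-\eta)^2v .
\]
This conclusion is trivial for $v=0$, and the same argument applies to $H(-k,0)$.

Let $x\ge1$. If $H^-+H^+\ge x$ then $H^-\ge v$ and $H^+\ge v'$ for some non-negative integers with $v+v'=\lfloor x\rfloor-1$. There are at most $x$ such pairs, so \eqref{eq:joint} gives
\[
\tilde\PP(H^-+H^+\ge x)\le Cx(\log M)^2e^{-g_3(x-2)}\le C(\log M)^2e^{-gx}.
\]
Enlarging $C$ covers $x<1$. \done

In the other direction we need to know that large values of $H$ do occur at rate $\gamma$. Let
\[
T_x(t)=\inf\{s-t:\ H(b,s)-H(a,s)>x\mbox{ for some }t\le a<b<s\},
\]
which is non-decreasing in $x$. By \eqref{eq:DH} and $H\ge0$, a triple in this definition has both $H(b,s)>x$ and $\Delta(a,b,s)>x$. In particular $\ell_t\le T_{3\beta}(t)$. We write $\|\cdot\|_q$ for the $L^q$ norm.

\begin{lemma}\label{lem:wait}
Let $g>\gamma$ and $q\ge1$, and suppose that $\E S^{q+1}<\infty$. Then $\sup_t\|T_x(t)\|_q\le e^{gx}$ for all sufficiently large $x$.
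\end{lemma}
\pf Choose $g_1>\gamma$ and $\eta>0$ with $g_1(1+3\eta)<g$, and then $\theta$ with $\E e^{g_1Z_\theta}>1$. Let $\mathcal A$ be the event that $\tau_1+\sum_{i\le\tau_1}|X_i|\le D_1$, and put $\phi(u)=\E(e^{uZ_\theta}1_{\mathcal A})$. By monotone convergence we can fix $D_1$ so that $\phi(g_1)>1\ge\phi(0)$. Since $Z_\theta$ is bounded on $\mathcal A$, the function $\phi$ is smooth and convex, and so $\nu=\phi'(g_1)/\phi(g_1)>0$.

Let $j_2=\lceil(1+2\eta)x/\nu\rceil$. For a given run of $j_2$ true segments, let $\mathcal E$ be the event that each satisfies the condition in $\mathcal A$ and that their total $Z_\theta$ lies in $((1+\eta)x,(1+3\eta)x]$. Let $\mathbb Q$ be the law under which these segments are IID with density $e^{g_1Z_\theta}1_{\mathcal A}/\phi(g_1)$ relative to their original law. Under $\mathbb Q$ each contributes a mean of $\nu$ to the total, so $\mathbb Q(\mathcal E)\to1$ as $x\to\infty$. For large $x$ it follows that
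\[
\PP(\mathcal E)\ge\phi(g_1)^{j_2}e^{-g_1(1+3\eta)x}\,\mathbb Q(\mathcal E)\ge\tfrac12e^{-g_1(1+3\eta)x}.
\]

Place this run after the first $j_1=\lceil D_2x\rceil$ true segments, where $D_2$ is chosen below. Put $j=j_1+j_2$, $b=\tau_{j_1}$ and $s=\tau_j$. The sums of $X_i$ over true segments are IID and integrable, with mean zero. So for any fixed $D_2$ the event $|\sum_{i\le b}X_i|\le x$ has probability tending to one, and it is independent of $\mathcal E$. When both events occur, $|\sum_{i\le s}X_i|\le x+D_1j_2\le D_3x$ for large $x$, where $D_3$ does not depend on $D_2$. Also $s\ge D_2x$. If $D_2$ is large enough, \eqref{eq:Iquad} gives $H(0,s)\le D_3^2x/(4c_1D_2)\le\eta x$. Meanwhile $H(b,s)\ge Z_\theta(b,s)>(1+\eta)x$. Hence, for large $x$,
\[
p=\PP(T_x(0)\le\tau_j)\ge\tfrac14e^{-g_1(1+3\eta)x}.
\]

Group the true segments after $t+V_t$ into batches of $j$, with lengths $L_1,L_2,\ldots$, and let $G$ index the first batch that contains a triple as in the definition of $T_x$. Then $T_x(t)\le V_t+\sum_iL_i1_{\{G\ge i\}}$, and $L_i$ is independent of $\{G\ge i\}$. By \eqref{eq:Vt}, $\E V_t^q\le\E S^{q+1}$. Minkowski's inequality and $(1-p)^{1/q}\le1-p/q$ give
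\[
\|T_x(t)\|_q\le\|V_t\|_q+j\|S\|_q\sum_{i\ge1}(1-p)^{(i-1)/q}\le(\E S^{q+1})^{1/q}+qj\|S\|_q/p .
\]
Since $j=\mathcal O(x)$, this is at most $e^{gx}$ for large $x$. \done

\section{PROOF OF THEOREM \ref{thm:growing}}\label{app:growing}

The claims about the value of $\gamma$ are in Lemma \ref{lem:gamma}. Adding $\sum_{i=a+1}^b\log f(y_i|\theta^*)$ to each $\C(a,b)$ does not change the gains, the lifetimes or the minimisers in \eqref{eq:OP}. We may therefore take $\C=-H$.

\paragraph{{\itshape Upper bound}}
We have $W_n\le n^2$, and the candidate $t=0$ contributes at most $n$ to \eqref{eq:W}. So it is enough to show that, for large $\beta$,
\begin{equation}\label{eq:goal}
\sup_{t\ge1}\E\ell_t\le e^{(\gamma+\epsilon/2)\beta}.
\end{equation}
If $\gamma=0$ this follows from $\ell_t\le T_{3\beta}(t)$ and Lemma \ref{lem:wait} with $q=1$ and $g=\epsilon/6$. Suppose then that $\gamma>0$, so that $S$ has all moments finite.

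Fix $t\ge1$ and let $r<t$ attain the minimum in \eqref{eq:OP} at time $t$, so that $F(t)=F(r)-H(r,t)+\beta$. For $t<b<s$,
\[
F(s)\le F(r)-H(r,b)-H(b,s)+2\beta\le F(t)+H(r,t)-H(b,s)+\beta .
\]
Therefore $t$ satisfies \eqref{eq:prune} at time $s$ whenever
\begin{equation}\label{eq:refined}
H(b,s)>\beta+H(r,t)+H(t,s).
\end{equation}

Take $M=\lceil e^{12\beta}\rceil$ in the definition of $Q_t$. Let $\mathcal B$ be the event that $T_{3\beta}(t)>M$, or that $t>M$ and $T_{3\beta}(t-M)>M$. Since $\gamma\le1$, Lemma \ref{lem:wait} with $g=q=2$ gives $\sup_u\|T_{3\beta}(u)\|_2\le e^{6\beta}$ for large $\beta$. By Markov's inequality $\PP(\mathcal B)\le2e^{-12\beta}$, and then by Cauchy--Schwarz $\E(\ell_t1_{\mathcal B})\le\sqrt2$.

We claim that outside $\mathcal B$,
\begin{equation}\label{eq:lifeQ}
\ell_t\le T_{\beta+\min(Q_t,2\beta)}(t).
\end{equation}
This is already known if $Q_t\ge2\beta$, so let $Q_t<2\beta$. First, $r\ge t-M$. This is trivial if $t\le M$, and otherwise follows from Lemma \ref{lem:life}(i), because a gain larger than $3\beta$ occurs between $t-M$ and $t$. Thus $H(r,t)\le H_t^-$. Second, $s=t+T_{\beta+Q_t}(t)$ is at most $t+T_{3\beta}(t)\le t+M$, so $H(t,s)\le H_t^+$. By the definition of $T$ there is a $b\in(t,s)$ with $H(b,s)>\beta+Q_t$. So \eqref{eq:refined} holds, which proves \eqref{eq:lifeQ}.

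Choose $0<g_-<\gamma<g_+$ and $q>1$. We split according to the integer part of $\min(Q_t,2\beta)$, and apply H\"older's inequality with Lemmas \ref{lem:max} and \ref{lem:wait}. For large $\beta$,
\begin{align*}
\E\ell_t&\le\sqrt2+\sum_{v=0}^{\lfloor2\beta\rfloor}\|T_{\beta+v+1}(t)\|_q\,\PP(Q_t\ge v)^{1-1/q}\\
&\le\sqrt2+C\beta^2\sum_{v=0}^{\lfloor2\beta\rfloor}e^{g_+(\beta+v)-(1-1/q)g_-v}\\
&\le C\beta^3\exp\left[\beta\left\{g_++2\big(g_+-(1-1/q)g_-\big)\right\}\right].
\end{align*}
The term in braces is less than $\gamma+\epsilon/2$ if $g_\pm$ are close to $\gamma$ and $q$ is large. This proves \eqref{eq:goal}.

\paragraph{{\itshape Lower bound}}
If $\epsilon\ge\gamma$ the bound follows from $W_n\ge n$. Otherwise take $M=\lceil e^{(\gamma-\epsilon)\beta}\rceil$, and choose $g<\gamma$ and $\eta\in(0,1)$ with $g(1-\eta)>\gamma-\epsilon$. Suppose that $\ell_t\le M$. By Lemma \ref{lem:life}(ii) and \eqref{eq:DH}, $H(t,r)+H(r,s)>\beta$ for some $t<r<s\le t+M$. So either $H_t^+>\eta\beta$, or $H_r^+>(1-\eta)\beta$ for some $r\in(t,t+M)$. By Lemma \ref{lem:max},
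\[
\sup_t\PP(\ell_t\le M)\le\delta(\beta)=C\beta^2\left(e^{-g\eta\beta}+Me^{-g(1-\eta)\beta}\right),
\]
and $\delta(\beta)\to0$ as $\beta\to\infty$. Put $w_n=\sum_{k=1}^n\min(M,k)$. Since $\min(M,k)\ge(k/n)\min(M,n)$, we have $w_n\ge\frac12n\min(M,n)$. By \eqref{eq:W},
\begin{equation}\label{eq:deficit}
W_n\ge w_n-\sum_{t=0}^{n-1}\min(M,n-t)\,1_{\{\ell_t\le M\}},
\end{equation}
and the last sum has mean at most $\delta(\beta)w_n$. The lower bound in \eqref{eq:main} follows once $\delta(\beta)\le1/3$.

\paragraph{{\itshape Logarithmic penalties}}
Let $\beta_n/\log n\to c$. The limit of $\log\E W_n/\log n$ is immediate from \eqref{eq:main}. Markov's inequality gives the matching upper bound for $W_n$ in probability. For the lower bound we use $W_n\ge n$ if $\gamma=0$. If $\gamma>0$, Markov's inequality applied to the sum in \eqref{eq:deficit} shows that $W_n\ge(1-o_p(1))w_n$ for each $\epsilon\in(0,\gamma)$, and we let $\epsilon\to0$. Finally, if $c\gamma>1$, choose $\epsilon$ with $c(\gamma-\epsilon)>1$. Then $M\ge n$ for large $n$, so $w_n=n(n+1)/2$, which is also an upper bound for $W_n$. \done

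\section{PROOFS FOR THE EXAMPLES}\label{app:ex}

\paragraph{{\itshape Proof of Proposition \ref{prop:normal}}}
The gain $\Delta(i-1,i,i+1)$ equals $(y_i-y_{i+1})^2/4$ for a change in mean, and $\log\cosh(\log|y_i/y_{i+1}|)$ for a change in variance. In each case it exceeds $3\beta$ exactly when $|U+\delta_i|>\kappa$. Here $\kappa$ depends only on $\beta$, the constant $\delta_i$ depends on the parameters, and $U$ has a fixed symmetric law with unbounded support. Whatever the value of $\delta_i$, this event has probability at least $p=\PP(U>\kappa)>0$. Disjoint pairs of observations are independent, so Lemma \ref{lem:life} gives $\E\ell_t\le\E N_{3\beta}(t)\le2/p$. \done

\paragraph{{\itshape Proof of Proposition \ref{prop:pois}}}
By Theorem \ref{thm:fixed} it suffices to show, for each $x\ge0$, that (B1) holds and that (B2) is equivalent to the stated condition. For two adjacent blocks of equal length with totals $U$ and $U'$, not both zero, the gain is
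\[
U\log U+U'\log U'-(U+U')\log\frac{U+U'}2\ \ge\ \frac{(U-U')^2}{2(U+U')},
\]
by Pinsker's inequality. Taking $y_1=0$ and $y_2$ large gives (B1).

Given $\lambda$, use blocks of length $\lceil1/\lambda\rceil$, so that $U$ and $U'$ are IID Poisson with some mean $\mu\ge1$. The probability that $(U-U')^2>2x(U+U')$ is positive and continuous in $\mu$, and tends to $\PP(\chi_1^2>2x)$ as $\mu\to\infty$. It is therefore at least some $p>0$ for all $\mu\ge1$. Hence $\E(N_x^\circ|\lambda)\le2\lceil1/\lambda\rceil/p$, and by Jensen's inequality
\[
\E\min(V,N_x^\circ)\le(2/p)\{1+\E\min(V,1/\lambda)\}.
\]
Conversely, all gains within a run of zeros vanish, so $\PP(N_x^\circ>k|\lambda)\ge e^{-k\lambda}$. For $1\le r\le\infty$ this gives
\[
\E\{\min(r,N_x^\circ)|\lambda\}\ge\sum_{0\le k<r}e^{-k\lambda}\ge e^{-1}\min(r,1/\lambda),
\]
and so $\E\min(V,N_x^\circ)\ge e^{-1}\E\min(V,1/\lambda)$. \done

\begin{thebibliography}{99}

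\bibitem[Asmussen and Albrecher(2010)]{Asmussen2010}
Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd edition. World Scientific.

\bibitem[Jackson et~al.(2005)]{Jackson2005}
Jackson, B., Scargle, J.~D., Barnes, D., et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters}, 12, 105--108.

\bibitem[Kabluchko and Wang(2014)]{Kabluchko2014}
Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Processes and their Applications}, 124, 2824--2867.

\bibitem[Karlin and Dembo(1992)]{Karlin1992}
Karlin, S. and Dembo, A. (1992). Limit distributions of maximal segmental score among Markov-dependent partial sums. \emph{Advances in Applied Probability}, 24, 113--140.

\bibitem[Killick et~al.(2012)]{KFE2012}
Killick, R., Fearnhead, P. and Eckley, I.~A. (2012). Optimal detection of changepoints with a linear computational cost. \emph{Journal of the American Statistical Association}, 107, 1590--1598. arXiv:1101.1438.

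\bibitem[Lorden(1970)]{Lorden1970}
Lorden, G. (1970). On excess over the boundary. \emph{Annals of Mathematical Statistics}, 41, 520--527.

\bibitem[Maidstone et~al.(2017)]{Maidstone2017}
Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. \emph{Statistics and Computing}, 27, 519--533.

\bibitem[Rigaill(2015)]{Rigaill2015}
Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. \emph{Journal de la Soci\'et\'e Fran\c{c}aise de Statistique}, 156, 180--205.

\bibitem[Romano et~al.(2023)]{Romano2023}
Romano, G., Eckley, I.~A., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. \emph{Journal of Machine Learning Research}, 24. arXiv:2110.08205.

\bibitem[Romano et~al.(2026)]{Romano2026}
Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

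\bibitem[Runge et~al.(2025)]{Runge2025}
Runge, V., Truong, C. and Quern\'e, S. (2025). DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

\bibitem[Shao(1995)]{Shao1995}
Shao, Q.-M. (1995). On a conjecture of R\'ev\'esz. \emph{Proceedings of the American Mathematical Society}, 123, 575--582.

\bibitem[Siegmund and Venkatraman(1995)]{Siegmund1995}
Siegmund, D. and Venkatraman, E.~S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Annals of Statistics}, 23, 255--271.

\bibitem[Tickle et~al.(2020)]{Tickle2020}
Tickle, S.~O., Eckley, I.~A., Fearnhead, P. and Haynes, K. (2020). Parallelization of a common changepoint detection method. \emph{Journal of Computational and Graphical Statistics}, 29, 149--161.

\bibitem[Truong et~al.(2020)]{Truong2020}
Truong, C., Oudre, L. and Vayatis, N. (2020). Selective review of offline change point detection methods. \emph{Signal Processing}, 167, 107299.

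\end{thebibliography}
\end{document}
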